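# Learning the Filters: Minimax Regret for Symmetric Linear Dynamical Systems in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of predicting an arbitrary sequence as well as the best linear dynamical system with a symmetric positive semidefinite transition matrix. A deterministic polynomial-time algorithm has regret $O(\sqrt T)$, with no logarithmic factors and no dependence on the input, output or hidden dimension. Its leading constant is optimal. We also prove upper and lower bounds that match up to absolute constants, uniformly in all three dimensions. They reveal an intermediate rate $(nT)^{1/3}$ when the input dimension $n$ is slightly below $\sqrt T$. The main tool is a convex relaxation whose filters are placed at the quantiles of the unknown system's spectrum.

## 1 Introduction

A linear dynamical system (LDS) explains a time series by a hidden state that evolves linearly in response to inputs. Fitting one is a non-convex problem, and eigenvalues near 1 give the system a long memory.

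Hazan, Singh and Zhang [HSZ17] overcame both difficulties for symmetric systems. Their algorithm convolves the inputs with a fixed bank of filters and runs gradient descent on the resulting features. Suppose the inputs have dimension $n$ and norm at most $R_x$, the output increments have norm at most $L$, and the system parameters have norm at most $R$. Their main theorem bounds the regret by
$$O\big(R^4R_x^2L\,\log^2(RR_xLn)\cdot n\sqrt T\log^6T\big).$$

Later techniques either remove the factor $n$ or replace $\sqrt T$ by a power of $\log T$. We ask for the true value of the regret. To reach it, we learn the filter bank along with its coefficients. A small library of banks suffices, because a few quantiles of a system's spectrum determine a good bank for it.

### 1.1 Our contributions

We keep the comparator class and the assumptions of [HSZ17]. In particular, the data need not come from an LDS. Let $m$ be the output dimension and $d$ the hidden dimension.

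**Theorem 1 (Main regret bound; informal).** *Algorithm 1 runs in polynomial time. On every sequence, and for all $n,m,d$, its regret is at most*
$$(4+o(1))\,(R^2+R)\,R_xL\,\sqrt T .$$

The same algorithm does better when $n$ is small, and it is optimal throughout.

**Theorem 2 (Minimax regret; informal).** *The constant 4 is optimal whenever $n/\sqrt T\to\infty$. For fixed norm bounds and unrestricted $d$, the minimax regret has the following order, which Algorithm 1 attains.*

| Input dimension | Minimax regret |
|---|---|
| $n\ge\sqrt T$ | $\sqrt T$ |
| $\sqrt T/\log^{3/2}T\le n\le\sqrt T$ | $(nT)^{1/3}$ |
| $n\le\sqrt T/\log^{3/2}T$ | $n\log T\,\log^2\big(2+\frac{T}{n^2\log^3T}\big)$ |

*For hidden dimension $d$, the order is the smaller of this quantity and $nd\log\big(2+\frac{T}{n^2d^3}\big)$.*

The lower bound with constant 4 uses only systems with transition matrix zero. In high dimension, therefore, unbounded memory costs nothing to first order. The bound involving $d$ uses a variant of the algorithm whose running time is $T^{O(d)}\mathrm{poly}(n,m)$.

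The curvature of the squared loss is essential. No analysis that uses only convexity and bounded gradients can give $O(\sqrt T)$.

**Theorem 3 (Lipschitz losses; informal).** *For general convex Lipschitz losses, the minimax regret has order $\sqrt{T\log\log T}$ for all $n,m,d$.*

### 1.2 Related work

Two refinements of [HSZ17] are closest to this work. Marsden et al. [MDA+24] analyze gradient descent on $k$ spectral filters and obtain a bound of order $k^{3/2}\sqrt T\log T$. Here $k$ is polylogarithmic and there is no explicit factor $n$. Dogariu, Brahmbhatt and Hazan [DBH25] and Ran-Milo, Assos and Hazan [RAH26] run the Vovk–Azoury–Warmuth (VAW) forecaster [Vov01, AW01] on spectral features. Together with the relaxation theorem of [HSZ17], that method gives regret $O(n\log^3T)$ for $n\le T$.

We therefore regard $\min\{\sqrt T\,\mathrm{polylog}\,T,\ n\log^3T\}$ as known. Our upper bounds improve it by polylogarithmic factors when $n$ is near or above $\sqrt T$, and our lower bounds show that no further improvement is possible.

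Other results allow asymmetric dynamics or output feedback, but make assumptions on how the data are generated. Marsden and Hazan [MH26] obtain total loss $O(\log^2T)$ on noiseless scalar trajectories. Rashidinejad, Jiao and Russell [RJR20] compete with the Kalman filter under stochastic noise. These guarantees are incomparable to ours.

Several of our ingredients are borrowed.

- Vovk [Vov05] obtained $\sqrt T$ regret with an optimal leading term in a single Hilbert space.
- Handling a sum of norms by choosing kernel weights is the idea of multiple kernel learning [BLJ04]. VAW forecasters for several kernels are aggregated in [RG25].
- Dyadic Taylor expansions of exponentials are familiar from fast transforms [Rok88].
- Lemma E.1 is an elementary relative of the oscillation inequalities of ergodic theory [JKRW98].
- The cube-root rate parallels total-variation regression [MvdG97].
- Our lower bounds use the standard mutual information method and the binary-search adversary of [BPS09].

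The new steps are the quantile relaxation (Theorem 4), its spectral analysis, and the matching hard instances.

## 2 Preliminaries

### 2.1 LDS predictors and regret

In round $t=1,\dots,T$, the learner sees $x_t\in\mathbb R^n$, predicts $\hat y_t\in\mathbb R^m$, and then sees $y_t$. We set $y_0=0$ and $x_t=0$ for $t\le0$. We assume that $\|x_t\|\le R_x$ and $\|y_t-y_{t-1}\|\le L$.

Let $\mathcal H_d$ consist of the systems $\Theta=(A,B,C,D,h_0)$ of hidden dimension at most $d$ with $0\preceq A\preceq I$ and $\|B\|_F,\|C\|_F,\|D\|_F,\|h_0\|\le R$. Let $\mathcal H_\infty=\bigcup_d\mathcal H_d$. As in [HSZ17, Section 4.1 and Appendix D.4], the system $\Theta$ predicts
$$y^\Theta_t=y_{t-1}+(CB+D)x_t-Dx_{t-1}+\sum_{p\ge1}C(A^p-A^{p-1})Bx_{t-p}+C(A^t-A^{t-1})h_0 .$$
The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\|\hat y_t-y_t\|^2-\inf_{\Theta\in\mathcal H_d}\sum_{t=1}^T\|y_t^\Theta-y_t\|^2 .$$
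The *minimax regret* $\mathcal V$ is the infimum, over possibly randomized learners, of the worst-case expected regret.

Logarithms are natural unless marked otherwise. Throughout, $T\ge2$ and
$$\rho=\frac{(R^2+R)R_x}{L},\qquad S=\rho^2T,\qquad \tau=\log T,\qquad J=\lceil4\log_2((1+\rho)T)\rceil .$$

### 2.2 Systems as mixtures of filters

From now on $x_t$ denotes the input divided by $R_x$, and $z_t=(y_t-y_{t-1})/L$. Both have norm at most 1. A prediction $\hat z_t$ stands for $\hat y_t=y_{t-1}+L\hat z_t$.

A *filter* is a real power series $G(\zeta)=\sum_{p\ge0}g_p\zeta^p$ with $\|G\|_1=\sum_p|g_p|<\infty$. It acts by $(Gx)_t=\sum_pg_px_{t-p}$. We view $Gx$, for $1\le t\le T$, as a vector in $\mathbb R^{nT}$. The filter with *pole* $\alpha\in[0,1]$ is
$$H_\alpha(\zeta)=\frac{1-\zeta}{1-\alpha\zeta}=1-(1-\alpha)\sum_{p\ge1}\alpha^{p-1}\zeta^p .$$
The derivative of $(1-\alpha)\alpha^{p-1}$ is a difference of two numbers in $[0,1]$. Hence
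$$\|H_\alpha\|_1\le2,\qquad\|(H_\alpha x)_t-(H_{\alpha'}x)_t\|\le T|\alpha-\alpha'|. \tag{1}$$

A *mixture* is a sequence $f_t=\sum_lW_l(H_{\alpha_l}x)_t$ with finitely many matrices $W_l\in\mathbb R^{m\times n}$. Its *mass* is $\sum_l\|W_l\|_F$.

**Lemma 2.1.** *For each $\Theta$ of hidden dimension $d$, we have $(y_t^\Theta-y_{t-1})/L=f_t+u_t$. Here $f$ is a mixture with $d+1$ terms and mass at most $\rho$, and $\sum_t\|u_t\|\le R^2/L$.*

*Proof.* After an orthogonal change of basis, $A=\mathrm{diag}(\alpha_1,\dots,\alpha_d)$. Let $b_l^\top$ be the rows of $B$ and $c_l$ the columns of $C$. Take $W_l=(R_x/L)c_lb_l^\top$, together with $W_0=(R_x/L)D$ and $\alpha_0=0$. The remainder is $u_t=L^{-1}\sum_lc_lh_0(l)(\alpha_l-1)\alpha_l^{t-1}$. Both bounds follow from Cauchy–Schwarz. ∎

Write $\mathrm{Reg}(f)=\sum_t\|\hat z_t-z_t\|^2-\sum_t\|f_t-z_t\|^2$. Since $\|f_t-z_t\|\le1+2\rho$,
$$\mathrm{Regret}(T)\le L^2\sup_f\mathrm{Reg}(f)+2R^2L(1+2\rho), \tag{2}$$
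where $f$ ranges over the mixtures in Lemma 2.1. We call an error *negligible* if its norm is $O(1/((1+\rho)T))$ in every round. Adding such an error to $f$ changes its total loss by $O(1)$.

### 2.3 Regression and aggregation

Given a bank of filters $G_i$, stack the vectors $(G_ix)_t$ into a feature vector $\phi_t$. The VAW forecaster predicts
$$\hat z_t=\Big(\sum_{s<t}z_s\phi_s^\top\Big)\Sigma_t^{-1}\phi_t,\qquad\Sigma_t=I+\sum_{s\le t}\phi_s\phi_s^\top .$$
We need its guarantee in the following form, proved in Appendix D.

**Lemma 2.2.** *Partition the bank into groups. Let $\nu$ run over the eigenvalues of the groups' Gram matrices $(\langle G_ix,G_{i'}x\rangle)_{i,i'}$. For every matrix $M$,*
$$\sum_t\|\hat z_t-z_t\|^2-\sum_t\|M\phi_t-z_t\|^2\le\|M\|_F^2+n\sum_\nu\log(1+\nu/n).$$

For $\|z\|\le1$, the function $v\mapsto\exp(-\|v-z\|^2/8)$ is concave on the unit ball. This gives the following standard fact [CL06, Section 3.3].

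**Lemma 2.3.** *Suppose $N$ experts predict in the unit ball. Average their predictions with weights proportional to $\exp(-\frac18\,\text{past loss})$. The total loss exceeds that of the best expert by at most $8\log N$.*

## 3 The quantile-filtering algorithm

Let $a_j=1-2^{-j}$. For $0\le j<J$, call $I_j=[a_j,a_{j+1})$ the $j$-th *scale*, and define
$$P_j=1-H_{a_j}=\frac{2^{-j}\zeta}{1-a_j\zeta},\qquad\psi_{j,k}=H_{a_j}P_j^k\quad(k\ge0).$$
Since $\|P_j\|_1=1$, we have $\|\psi_{j,k}\|_1\le2$.

A tuple $\beta=(\beta_1\le\dots\le\beta_K)$ in $[0,a_J)$ is *admissible* if it has the following property. Whenever $I_j$ contains exactly $q\ge1$ entries, counted with multiplicity, they lie in the grid
$$\Big\{a_j+2^{-j}\frac{i}{2q}:\ 0\le i<q\Big\}. \tag{3}$$
Thus a scale is resolved finely only if it holds many poles. This keeps the library small. There are at most $\binom{J+K}{K}$ choices of the counts $q$, and $\binom{2q-1}{q}\le4^q$ choices within a scale. So there are at most $\binom{J+K}K4^K$ admissible tuples.

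For $\lambda,\mu>0$, the bank $\mathcal F(\beta,\lambda,\mu)$ consists of
$$\frac{\rho}{\sqrt{K\lambda}}H_{\beta_i}\quad(1\le i\le K),\qquad\frac{\rho}{\sqrt{2^kJ\mu}}\psi_{j,k}\quad(0\le j<J,\ 1\le k\le J).$$

**Algorithm 1 (Online quantile filtering).**

1. Input: $T,R,R_x,L$ and a parameter $\varepsilon\in(0,1]$. Set $K=\lceil\varepsilon J\rceil$.
2. Start a VAW forecaster on $\mathcal F(\beta,\lambda,\mu)$ for each admissible $\beta$ and each of the three pairs
$$(\lambda,\mu)=\big(2\sqrt S,\sqrt{S/J}\big),\quad\big((nS)^{1/3},\sqrt{S/J}\big),\quad(nJ,nJ).$$
3. In round $t$, project each forecast onto the unit ball, and let $\hat z_t$ be their weighted average from Lemma 2.3.
4. Predict $y_{t-1}+L\hat z_t$. Observe $y_t$ and update the forecasters and weights.

Each filter output is updated by a first-order recurrence, so one forecaster costs $\mathrm{poly}(n,m,J)$ arithmetic operations per round. The number of forecasters is at most $3(4e(1+1/\varepsilon))^K$, and also at most $3\cdot16^J$. For fixed norm bounds, a round therefore costs $T^{O(\varepsilon\log(2/\varepsilon))}\mathrm{poly}(n,m)$ operations. The exponent of $T$ can be made arbitrarily small.

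## 4 Analysis

Here is the precise regret bound.

**Theorem 1 (Main).** *On every sequence, Algorithm 1 competes with $\mathcal H_\infty$ with*
$$\mathrm{Regret}(T)\le L^2\min\Big\{\Big(4+\frac{27}{\varepsilon^2\sqrt J}\Big)\sqrt S,\ \ \frac{c}{\varepsilon^2}(nS)^{1/3},\ \ \frac c{\varepsilon^2}nJ\log^2\Big(2+\frac S{n^2J^3}\Big)\Big\}+cL^2J+2R^2L(1+2\rho),$$
*where $c$ is an absolute constant.*

The informal statement follows because $L^2\sqrt S=(R^2+R)R_xL\sqrt T$. Section 4.1 shows that every mixture has small coefficients in some bank. Section 4.2 bounds the cost of learning those coefficients.

### 4.1 Convex relaxation via quantiles

**Theorem 4 (Quantile relaxation).** *Let $f$ be a mixture of mass at most $\rho$, and let $K\ge1$. There are an admissible $\beta$ and matrices $V_i,N_{j,k}$ such that, up to a negligible error,*
$$f_t=\sum_{i=1}^KV_i(H_{\beta_i}x)_t+\sum_{j=0}^{J-1}\sum_{k=1}^JN_{j,k}(\psi_{j,k}x)_t,$$
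*with*
$$\|V_i\|_F\le\frac\rho K,\qquad\|N_{j,k}\|_F\le\frac\rho K\,(k+1)2^{-k}.$$

The point is that every coefficient carries a factor $1/K$, however the spectrum is concentrated.

*Proof.* If $\alpha=a_j+r2^{-j}$ with $0\le r\le\frac12$, then $1-\alpha\zeta=(1-a_j\zeta)(1-rP_j)$. Therefore
$$H_\alpha=\sum_{k\ge0}r^k\psi_{j,k}. \tag{4}$$
Let $r_j(\alpha)$ be $2^j(\alpha-a_j)$ clipped to $[0,\frac12]$. It is nondecreasing in $\alpha$. Telescoping (4) over the scales gives
$$H_\alpha=H_0+\sum_{j<J}\sum_{k\ge1}r_j(\alpha)^k\psi_{j,k}\qquad(0\le\alpha\le a_J). \tag{5}$$

*Choosing the quantiles.* We may assume the mass is positive. Replace each pole $\alpha_l$ by $\min(\alpha_l,a_{J-1})$. By (1), this moves $f_t$ by at most $2\rho T2^{-J}$.

Sort the terms by pole and divide them into $K$ consecutive groups of equal mass. Where necessary, split a matrix $W$ into positive multiples of itself that sum to $W$. Let $V_i$ be the sum of the matrices in group $i$, so that $\|V_i\|_F\le\rho/K$. Let $\gamma_i$ be the smallest pole in group $i$, and put $\gamma_{K+1}=a_J$. All poles of group $i$ lie in $[\gamma_i,\gamma_{i+1}]$.

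Suppose $I_j$ contains $q_j$ of $\gamma_1,\dots,\gamma_K$. Round each of them down to the grid (3) with $q=q_j$. The resulting tuple $\beta$ is admissible.

*Bounding the remainder.* By (5),
$$\sum_lW_lH_{\alpha_l}-\sum_iV_iH_{\beta_i}=\sum_{j<J}\sum_{k\ge1}N_{j,k}\psi_{j,k},\qquad N_{j,k}=\sum_i\sum_{l\in\text{group }i}W_l\big(r_j(\alpha_l)^k-r_j(\beta_i)^k\big).$$
Monotonicity of $r_j$ gives
$$\|N_{j,k}\|_F\le\frac\rho K\sum_i\big(r_j(\gamma_{i+1})^k-r_j(\gamma_i)^k\big)+\frac\rho K\sum_i\big(r_j(\gamma_i)^k-r_j(\beta_i)^k\big).$$
The first sum telescopes to at most $2^{-k}$. In the second, only the $q_j$ indices with $\gamma_i\in I_j$ contribute, and each contributes at most $k2^{1-k}/(2q_j)$. This proves the bound on $N_{j,k}$.

Finally, discarding the terms with $k>J$ moves $f_t$ by at most $2\rho J(J+3)2^{-J}$. The two errors total $O(\rho T2^{-J/2})$, which is negligible. ∎

### 4.2 From the relaxation to optimal regret

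The filter outputs have decaying spectra for every input sequence. We prove the following in Appendix E.

**Lemma 4.1.**

1. *For each $k\ge1$, we have $\sum_{j<J}\|\psi_{j,k}x\|^2\le16T$.*
2. *Let $\beta_1\le\dots\le\beta_K$ be any poles in $[0,a_J]$. Let $\sigma_1\ge\dots\ge\sigma_K$ be the eigenvalues of the Gram matrix of the vectors $K^{-1/2}H_{\beta_i}x$. Then $\sum_s\sigma_s\le4T$ and $\sigma_s\le72T/s^2$.*

*Proof of Theorem 1.* Fix a mixture $f$ of mass at most $\rho$, and take $\beta$ from Theorem 4. Up to a negligible error, $f_t=M\phi_t$ in the bank $\mathcal F(\beta,\lambda,\mu)$, where
$$\|M\|_F^2\le\lambda+\frac{J^2\mu}{K^2}\sum_{k\ge1}(k+1)^22^{-k}\le\lambda+\frac{11\mu}{\varepsilon^2}.$$

Apply Lemma 2.2, with one group for the $H_{\beta_i}$ and one group for each $k$. Group $k$ has $J$ eigenvalues with sum at most $16S2^{-k}/(J\mu)$, and we bound its contribution by concavity of the logarithm. Projecting the forecasts does not increase their loss, and aggregation costs $O(J)$. So for each of the three pairs $(\lambda,\mu)$,
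$$\mathrm{Reg}(f)\le Q_1(\lambda)+Q_2(\mu)+O(J),$$
where
$$Q_1(\lambda)=\lambda+n\sum_{s\le K}\log\Big(1+\frac{\rho^2\sigma_s}{n\lambda}\Big),\qquad Q_2(\mu)=\frac{11\mu}{\varepsilon^2}+nJ\sum_{k\ge1}\log\Big(1+\frac{16S2^{-k}}{nJ^2\mu}\Big).$$
Put $u=S/(n^2J^3)$.

*First pair.* Using $\log(1+v)\le v$,
$$Q_1\le\lambda+\frac{4S}\lambda=4\sqrt S,\qquad Q_2\le\frac{11\mu}{\varepsilon^2}+\frac{16S}{J\mu}\le\frac{27}{\varepsilon^2}\sqrt{S/J}.$$

*Second pair.* We have $\sum_{s\ge1}\log(1+a^2/s^2)\le\int_0^\infty\log(1+a^2/s^2)\,ds=\pi a$. Hence
$$Q_1\le\lambda+\pi\sqrt{72\,nS/\lambda}\le28(nS)^{1/3}.$$
The bound on $Q_2$ is unchanged. If $u\le1$, then $\sqrt{S/J}\le(nS)^{1/3}$. This gives the second term of the theorem for $u\le1$.

*Third pair.* Since $\sum_{s\le J}\log(J/s)\le J$,
$$Q_1\le nJ+n\sum_{s\le J}\log\Big(1+\frac{72uJ^2}{s^2}\Big)\le nJ\big(3+\log(1+72u)\big). \tag{6}$$
Also $\sum_{k\ge1}\log(1+16u2^{-k})=O(\log^2(2+u))$. This gives the third term. If $u\ge1$, then $nJ\log^2(2+u)=O(nJu^{1/3})=O((nS)^{1/3})$, which gives the second term in the remaining case.

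Inequality (2) completes the proof. ∎

## 5 Optimality

In this section $R\ge1$ and $R_x,L>0$ are fixed, and $T\ge T_0(R,R_x,L)$. The symbol $\asymp$ means equality up to absolute constant factors. Neither $T_0$ nor these constants depend on $n,m,d$.

**Theorem 2 (Minimax regret).** *For all $n,m\ge1$ and $1\le d\le\infty$,*
$$\mathcal V\asymp L^2\min\Big\{\sqrt S,\ \ (nS)^{1/3},\ \ n\tau\log^2\Big(2+\frac S{n^2\tau^3}\Big),\ \ nd\log\Big(2+\frac S{n^2d^3}\Big)\Big\}, \tag{7}$$
*where the last term is omitted if $d=\infty$. If $T\to\infty$ and $n/\sqrt T\to\infty$, then*
$$\mathcal V=(4+o(1))(R^2+R)R_xL\sqrt T .$$

*Proof.* We have $\tau\le J=O(\tau)$, and each of the first three terms in (7) is $\Omega(\tau)$. So Theorem 1 with $\varepsilon=1$ gives these three upper bounds, and also the upper bound with constant 4. Appendix B proves the fourth upper bound, and Appendix A proves the lower bound in (7). It remains to show that 4 cannot be lowered.

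Let $n'=\min(n,\lfloor T^{3/4}\rfloor)$. Divide time into $n'$ consecutive blocks of length at most $N=\lceil T/n'\rceil=o(\sqrt T)$. In block $i$, set $x_t=(-1)^te_i$. Use one output coordinate, with independent uniform signs $z_t$. Every learner has expected loss at least $T$.

Let $\phi_t=x_t-x_{t-1}$ and $\Gamma=\sum_t\phi_t\phi_t^\top$. Then $4(T-n')\le\operatorname{Tr}\Gamma\le4T$ and $\|\Gamma\|_2\le4N$. The vector $g=\sum_tz_t\phi_t$ satisfies
$$\mathbb E\|g\|^2=\operatorname{Tr}\Gamma,\qquad\operatorname{Var}\|g\|^2\le2\|\Gamma\|_F^2\le32NT=o(T^2).$$
By Chebyshev's inequality, $\mathbb E\|g\|\ge(2-o(1))\sqrt T$.

Let $v$ be a unit vector with $\langle v,g\rangle=\|g\|$. Consider the system of hidden dimension one with $A=0$, $B=Rv^\top$, $C=Re_1$, $D=Re_1v^\top$ and $h_0=0$. It predicts $f_t=\rho\langle v,\phi_t\rangle$, so its loss is at most $T-2\rho\|g\|+4\rho^2N$. The expected regret is therefore at least $(4-o(1))L^2\rho\sqrt T$. ∎

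Now replace the squared loss by convex 1-Lipschitz functions of $\hat y_t$, chosen by the adversary and revealed together with $y_t$. Appendix C proves the following.

**Theorem 3 (Lipschitz losses).** *For all $n,m,d$, the minimax regret against $\mathcal H_d$ in this game is $\asymp R^2R_x\sqrt{T\log\log T}$. A polynomial-time algorithm attains it.*

## 6 Conclusion

Learning the quantiles of the spectrum gives the minimax regret in the model of [HSZ17] in every dimension, with the exact leading constant in high dimension. Two questions remain open here. One is whether the last term of (7) can be attained in time polynomial in both $T$ and $d$. The other is the leading constant in the $(nT)^{1/3}$ regime.

## References

- [AW01] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- [BLJ04] F. Bach, G. Lanckriet, M. Jordan. Multiple kernel learning, conic duality, and the SMO algorithm. ICML, 2004.
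- [BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- [CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- [DBH25] E. Dogariu, A. Brahmbhatt, E. Hazan. Universal learning of nonlinear dynamics. arXiv:2508.11990.
- [HSZ17] E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. arXiv:1711.00946.
- [JKRW98] R. Jones, R. Kaufman, J. Rosenblatt, M. Wierdl. Oscillation in ergodic theory. *Ergodic Theory and Dynamical Systems*, 1998.
- [MDA+24] A. Marsden, E. Dogariu, N. Agarwal, X. Chen, D. Suo, E. Hazan. Provable length generalization in sequence prediction via spectral filtering. arXiv:2411.01035.
- [MH26] A. Marsden, E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390.
- [MvdG97] E. Mammen, S. van de Geer. Locally adaptive regression splines. *Annals of Statistics*, 1997.
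- [RAH26] Y. Ran-Milo, A. Assos, E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050.
- [RG25] D. Rokhlin, O. Gurtovaya. Random feature-based double Vovk-Azoury-Warmuth algorithm for online multi-kernel learning. arXiv:2503.20087.
- [RJR20] P. Rashidinejad, J. Jiao, S. Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899.
- [Rok88] V. Rokhlin. A fast algorithm for the discrete Laplace transformation. *Journal of Complexity*, 1988.
- [Vov01] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
- [Vov05] V. Vovk. On-line regression competitive with reproducing kernel Hilbert spaces. arXiv:cs/0511058.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Guide to the Appendix

- Appendix A proves the lower bound in (7).
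- Appendix B proves the upper bound for bounded hidden dimension.
- Appendix C proves Theorem 3.
- Appendix D proves the regression bound, Lemma 2.2.
- Appendix E proves Lemma 4.1 and describes how the filters respond to sinusoids.

Appendices A–C use the conventions of Section 5.

## A Proof of the minimax lower bound

### A.1 A family of hard instances

**Proposition A.1.** *Let $1\le n'\le\min(n,\sqrt S)$ and $1\le k\le\min(d,\tau^3)$ be integers. Put $\kappa=\min(S/n'^2,\,T/n')$ and $c_1=10^{-5}$. Then*
$$\mathcal V\ge\frac38L^2\,n'k\Big(\log\frac{c_1\kappa}{k^3}-\frac{50k}\tau\Big).$$

*Proof.* **Inputs.** Let $\eta=\tau/(10k)$. For $1\le l\le k$, put
$$s_l=e^{-\eta l}\ge T^{-1/10},\qquad\alpha_l=\frac{1-s_l}{1+s_l},\qquad\omega_l=2\arctan s_l .$$
Let $N=\lfloor T/(2n'k)\rfloor$. For large $T$, we have $N\ge T/(4n'k)\ge T^{1/3}$. Use $n'$ consecutive epochs, each made of $k$ segments of length $2N$. In segment $r$ of epoch $i$, set $x_t=\cos(\omega_rt)e_i$. Any remaining inputs are zero.

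**Outputs.** Let $b=\min(\rho/\sqrt{n'},1)/(4k)$. Draw the entries of $w_1,\dots,w_k\in\mathbb R^{n'}\subseteq\mathbb R^n$ independently and uniformly from $[-b,b]$. Put
$$f_t=\sum_l\langle w_l,(H_{\alpha_l}x)_t\rangle .$$
This is realized in the first output coordinate by the system with $A=\mathrm{diag}(\alpha_l)$, $D=0$, $h_0=0$, and
$$c_l=\frac R{\sqrt k}e_1,\qquad b_l=\frac{L\sqrt k}{RR_x}w_l .$$
It belongs to $\mathcal H_d$, since $\|B\|_F\le(R+1)/4\le R$. As $\|x_t\|_1\le1$, we also have $|f_t|\le2kb\le\frac12$. Given $w=(w_1,\dots,w_k)$, draw independent signs $z_t$ with means $f_t$.

**Regret and information.** Let $\bar f_t=\mathbb E[f_t\mid z_1,\dots,z_{t-1}]$. Every learner satisfies
$$\mathbb E\,\mathrm{Reg}(f)\ge\sum_t\mathbb E(\bar f_t-f_t)^2 .$$
The KL divergence between signs with means $f_t$ and $\bar f_t$ is at most their $\chi^2$ divergence. The latter equals $(f_t-\bar f_t)^2/(1-\bar f_t^2)\le\frac43(f_t-\bar f_t)^2$. By the chain rule for mutual information, $\mathbb E\,\mathrm{Reg}(f)\ge\frac34I(w;z)$.

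Write $f=Xw$, where the deterministic matrix $X$ has $n'k$ columns. We show below that it has full column rank. The error of the least-squares estimate of $w$ has second moment matrix at most $(X^\top X)^{-1}$. The Gaussian maximizes entropy for a given second moment, and $w$ has entropy $n'k\log(2b)$. Therefore
$$\mathbb E\,\mathrm{Reg}(f)\ge\frac38\log\det\Big(\frac{2b^2}{\pi e}X^\top X\Big). \tag{8}$$

**The determinant.** The $k$ columns of $X$ for input coordinate $i$ vanish before epoch $i$. Let $\Gamma_i$ be their Gram matrix over the rounds of epoch $i$. In the Cauchy–Binet formula, keep only the minors that take $k$ rows from each epoch. These are block triangular, so
$$\det(X^\top X)\ge\prod_i\det\Gamma_i .$$

By Lemma E.2(1), the matrix $E_{rl}=\operatorname{Im}H_{\alpha_l}(e^{-\mathrm i\omega_r})$ has entries
$$E_{rl}=\frac{1+s_l}2\cdot\frac{2s_rs_l}{s_r^2+s_l^2}.$$
Cauchy's determinant formula gives
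$$\det E=\prod_l\frac{1+s_l}2\prod_{l<r}\tanh^2(\eta(r-l))\ge2^{-k}e^{-\pi^2k/(4\eta)} .$$
Here we used
$$\sum_{p\ge1}-\log\tanh(\eta p)\le\frac1\eta\int_0^\infty-\log\tanh v\,dv=\frac{\pi^2}{8\eta}.$$
The entries of $E$ lie in $[0,1]$. Hence its least singular value is at least $k^{-k}\det E\ge\exp(-O(\tau^5))$.

Let $\delta=2\exp(-T^{1/5})$. Apply Lemma E.2(2) and (3) to the second half of each segment, and use $(a+a')^2\ge a^2/2-a'^2$. For every unit vector $v\in\mathbb R^k$ and large $T$,
$$v^\top\Gamma_iv\ge\frac N8\sum_r\Big|\sum_lv_lH_{\alpha_l}(e^{-\mathrm i\omega_r})\Big|^2-Nk^2\delta^2\ge\frac N8\|Ev\|^2-Nk^2\delta^2\ge\frac N{16}\|Ev\|^2 .$$
It follows that $\log\det\Gamma_i\ge k\big(\log(N/64)-5\pi^2k/\tau\big)$. Substitute this into (8), and use $b^2N\ge\kappa/(64k^3)$. ∎

### A.2 Choosing the parameters

It suffices to bound $\mathcal V/L^2$ below by a constant times one of the terms in (7).

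**Case $n<\rho^2$.** Take $n'=n$ and $k=\min(d,\lfloor\tau^2/200\rfloor)$. Then $\kappa\ge T/\rho^2$, so the bracket in Proposition A.1 is at least $\tau/4$ for large $T$. Thus $\mathcal V/L^2=\Omega(\min(nd\tau,n\tau^3))$. The third term of (7) is $O(n\tau^3)$ and the fourth is $O(nd\tau)$, so this case is done.

**Case $n\ge\rho^2$.** There is an absolute $c_2>0$ such that
$$\max\{1,\,u/\log^3(2+u)\}\ge c_2\sqrt{2+u}\qquad(u\ge0).$$
Fix an absolute constant $c_3\ge400$ with $c_2c_3^3\ge c_1^{-4}$. Take $n'=\min(n,\lfloor\sqrt{S/c_3^3}\rfloor)$. For large $T$ we have $n'\ge\max(1,\rho^2)$, so $\kappa=S/n'^2\ge c_3^3$. Put
$$u=\kappa/\tau^3,\qquad k_*=\min\{\kappa^{1/3},\ \tau\log(2+u)\},\qquad k=\min\{d,\lfloor k_*/c_3\rfloor\}.$$
For large $T$, we have $1\le k\le\tau^3$. By the choice of constants,
$$Y:=\log\frac\kappa{k^3}\ge4\log\frac1{c_1}+\frac12\log(2+u),\qquad\frac{50k}\tau\le\frac18\log(2+u).$$
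So the bracket in Proposition A.1 is at least $3Y/4$, and $\mathcal V/L^2\ge n'kY/4$. There are four possibilities.

- If $n'<n$, then $n'=\Omega(\sqrt S)$. This gives the first term of (7).
- If $n'=n$ and $k=d$, then $Y\ge\frac12\log(2+\kappa/d^3)$. This gives the fourth term.
- If $n'=n$, $k<d$ and $k_*=\kappa^{1/3}$, then $nk=\Omega((nS)^{1/3})$. This gives the second term.
- Otherwise $n'=n$, $k=\Omega(\tau\log(2+u))$ and $Y\ge\frac12\log(2+u)$. This gives the third term. ∎

## B Bounded hidden dimension

If $d>\tau^3$, the fourth term of (7) is $\Omega(n\tau^3)$, so the fourth upper bound follows from the third. Assume $d\le\tau^3$.

Set $K=2(d+1)$ and $\lambda=nK$. For each sorted $K$-tuple $\beta$ from the grid $\{i2^{-J}:0\le i<2^J\}$, run VAW on the filters $\rho(K\lambda)^{-1/2}H_{\beta_i}$. Project and aggregate these forecasters as before. There are at most $2^{JK}=T^{O(d)}$ of them.

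Consider a mixture with $d+1$ terms and mass at most $\rho$. By (1), rounding its poles down to the grid causes a negligible error. Split each nonzero $W_l$ into $\lceil(d+1)\|W_l\|_F/\rho\rceil$ equal parts. This produces at most $K$ matrices, each of norm at most $2\rho/K$. Pad with zero matrices to get exactly $K$.

In the corresponding bank, $\|M\|_F^2\le4\lambda$. Lemmas 2.2, 2.3 and 4.1, with the calculation in (6), give
$$\mathrm{Reg}(f)\le nK\Big(6+\log\Big(1+\frac{72S}{n^2K^3}\Big)\Big)+O(d\tau).$$
It remains to check that $\tau=O\big(n\log(2+S/(n^2d^3))\big)$. This is immediate if $n\ge\tau$. If $n<\tau$, then $n^2d^3\le\tau^{11}$, and the logarithm is at least $\tau/2$ for large $T$. Now apply (2). ∎

## C Convex Lipschitz losses

**Upper bound.** The increment bound plays no role here, so we normalize with $L=1$. By Lemma 2.1, ignoring $h_0$ costs at most $R^2$.

Cap the poles at $a_{J-1}$, apply (4), and discard the terms with $k>J$. This changes the comparator's total loss by $O(\rho T^22^{-J})=O(\rho)$. The comparator becomes
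$$\sum_{j<J}\sum_{k=0}^JN_{j,k}(\psi_{j,k}x)_t,\qquad\sum_{j,k}\|N_{j,k}\|_F\le2\rho .$$
This is a convex combination of single-filter predictors $W(\psi_{j,k}x)_t$ with $\|W\|_F\le2\rho$.

Let $g_t$ be a subgradient of the loss at the learner's prediction. By convexity, it suffices to bound the regret for the linear losses $\langle g_t,\cdot\rangle$ against each single-filter predictor.

For each $(j,k)$, run online gradient descent on $W$. The gradients have norm at most 2, so its regret is $O(\rho\sqrt T)$ [Zin03]. Average these $J(J+1)$ learners by exponential weights. Their linear losses lie in $[-4\rho,4\rho]$, so averaging adds $O(\rho\sqrt{T\log J})$ [CL06, Theorem 2.2]. The total is $O(R^2R_x\sqrt{T\log\log T})$.

**Lower bound.** It suffices to take $n=m=d=1$ and $y_t=0$. The loss is $\hat y\mapsto-\epsilon_t\hat y$, with independent uniform signs $\epsilon_t$, so every learner has expected loss zero. Put
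$$h=\lfloor\tfrac12\log_2\tau\rfloor,\qquad k=2^h,\qquad\eta=\frac\tau{10k}\ge\frac{\sqrt\tau}{10}.$$
Define $s_l$ and $\alpha_l$ as in Appendix A. The system $(\alpha_l,R,R,0,0)$ predicts $R^2R_x(H_{\alpha_l}x)_t$.

The adversary runs a binary search on $\{1,\dots,k\}$, in $h$ phases of length $N=\lfloor T/h\rfloor$. Leftover rounds have zero loss. In each phase, let $\theta$ be the half-integer that bisects the current interval of indices. Put $\xi=e^{-\eta\theta}$, and play $x_t=\cos(\omega t)$ with $\omega=2\arctan\xi$. Let $Z=\sum\epsilon_tx_t$, summed over the phase. Keep the indices above $\theta$ if $Z>0$, and those below $\theta$ otherwise. Let $l^*$ be the final index.

Lemma E.2(1) gives
$$|H_{\alpha_l}(e^{-\mathrm i\omega})|\le2\xi/s_l,\qquad|H_{\alpha_l}(e^{-\mathrm i\omega})-1|\le2s_l/\xi .$$
Define $\Delta_{t,l}=(H_{\alpha_l}x)_t-\mathbf 1[l>\theta]\,x_t$. It always has magnitude at most 3. By Lemma E.2(2), it has magnitude at most $3e^{-\eta/2}$ after the first $\lceil T^{1/3}\rceil$ rounds of a phase. It is also determined before $\epsilon_t$ is drawn. Hence
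$$\mathbb E\max_l\Big|\sum_t\epsilon_t\Delta_{t,l}\Big|\le\Big(\sum_{l,t}\mathbb E\Delta_{t,l}^2\Big)^{1/2}\le3\sqrt{k\big(Te^{-\eta}+h\lceil T^{1/3}\rceil\big)}=o(\sqrt T).$$

By construction,
$$\sum_t\epsilon_t(H_{\alpha_{l^*}}x)_t=\sum_{\text{phases}}\max(Z,0)+\sum_t\epsilon_t\Delta_{t,l^*}.$$
Lemma E.2(3) and Khintchine's inequality give $\mathbb E\max(Z,0)=\Omega(\sqrt N)$ in every phase. The expected regret is therefore $\Omega(R^2R_xh\sqrt N)=\Omega(R^2R_x\sqrt{T\log\log T})$. ∎

## D Proof of the regression bound

We follow the standard VAW argument, keeping the outputs together so that no factor $m$ appears.

Let $U_t=\sum_{s\le t}z_s\phi_s^\top$, $\Psi_t=\operatorname{Tr}(U_t\Sigma_t^{-1}U_t^\top)$ and $v_t=\phi_t^\top\Sigma_t^{-1}\phi_t<1$. The Sherman–Morrison formula gives
$$\Sigma_{t-1}^{-1}=\Sigma_t^{-1}+\frac{\Sigma_t^{-1}\phi_t\phi_t^\top\Sigma_t^{-1}}{1-v_t}\succeq\Sigma_t^{-1}+\Sigma_t^{-1}\phi_t\phi_t^\top\Sigma_t^{-1}.$$
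Expanding $U_t=U_{t-1}+z_t\phi_t^\top$, we obtain
$$\Psi_t\le\Psi_{t-1}-\|\hat z_t\|^2+2\langle\hat z_t,z_t\rangle+v_t .$$
Summing over $t$ yields
$$\sum_t\|\hat z_t-z_t\|^2\le\sum_t\|z_t\|^2-\Psi_T+\sum_tv_t=\min_M\Big\{\|M\|_F^2+\sum_t\|M\phi_t-z_t\|^2\Big\}+\sum_tv_t .$$
Since $v_t=1-\det\Sigma_{t-1}/\det\Sigma_t$, we have $\sum_tv_t\le\log\det\Sigma_T$.

Within each group, recombine the filters by an orthogonal matrix that diagonalizes the group's Gram matrix. This leaves $\det\Sigma_T$ unchanged. The $n\times n$ diagonal block of $\Sigma_T$ belonging to an eigenvalue $\nu$ now has trace $n+\nu$. Hadamard's inequality and the AM–GM inequality give $\det\Sigma_T\le\prod_\nu(1+\nu/n)^n$. ∎

## E Properties of the filters

### E.1 Spectral decay

**Lemma E.1.** *Let $|\zeta|=1$. For each $k\ge1$, we have $\sum_{j<J}|\psi_{j,k}(\zeta)|^2\le16$. If the intervals $[\alpha_i,\alpha_i']\subseteq[0,a_J]$ have disjoint interiors, then $\sum_i|H_{\alpha_i'}(\zeta)-H_{\alpha_i}(\zeta)|^2\le16$.*

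*Proof.* Every term vanishes at $\zeta=1$, so assume $v=|1-\zeta|>0$. We have $|1-a_j\zeta|\ge2^{-j}$. We also have $|1-a_j\zeta|\ge v/2$, because $|H_{a_j}(\zeta)|\le2$. Since $|P_j(\zeta)|\le1$,
$$|\psi_{j,k}(\zeta)|\le\frac{2^{-j}v}{|1-a_j\zeta|^2}\le\min\Big(2^jv,\frac4{2^jv}\Big).$$
Summing two geometric series gives $\sum_j|\psi_{j,k}(\zeta)|\le8$. By (5) and the monotonicity of $r_j$,
$$\sum_i|H_{\alpha_i'}(\zeta)-H_{\alpha_i}(\zeta)|\le\sum_{k\ge1}2^{-k}\sum_j|\psi_{j,k}(\zeta)|\le8 .$$
Each $|\psi_{j,k}(\zeta)|$ is at most 2. Each $|H_{\alpha'}(\zeta)-H_\alpha(\zeta)|$ is also at most 2, since $\|1-H_\alpha\|_1\le1$. Both claims follow. ∎

*Proof of Lemma 4.1.* Extend $x$ by zero after time $T$, and apply Plancherel's theorem to Lemma E.1. This gives part 1. For intervals with disjoint interiors, it also gives
$$\sum_i\|H_{\alpha_i'}x-H_{\alpha_i}x\|^2\le16T. \tag{9}$$

In part 2, the trace bound follows from (1). For $1\le r<K$, divide the indices into at most $r$ consecutive blocks of size at most $g=\lceil K/r\rceil$. Approximate each vector $K^{-1/2}H_{\beta_i}x$ by the first vector of its block. The approximating vectors span a space of dimension at most $r$, so the total squared error is at least $\sum_{s>r}\sigma_s$. Apply (9) separately to each of the $g-1$ later positions within the blocks. This yields
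$$\sum_{s>r}\sigma_s\le\frac{16T(g-1)}K\le\frac{16T}r .$$
For $s\ge2$, take $r=\lfloor s/2\rfloor$ to get $\sigma_s\le16T/(r(s-r))\le72T/s^2$. For $s=1$, use the trace bound. ∎

### E.2 Response to sinusoids

**Lemma E.2.** *Let $T$ be large, let $s,\xi\in[T^{-1/10},1]$, and let $N\ge T^{1/3}$ be an integer. Put $\alpha=(1-s)/(1+s)$ and $\omega=2\arctan\xi$.*

1. *We have $H_\alpha(e^{-\mathrm i\omega})=(1+s)\,\dfrac{\mathrm i\xi}{s+\mathrm i\xi}$.*
2. *Suppose a scalar sequence $x$ is bounded by 1 and satisfies $x_{t'}=\cos(\omega t')$ for $t-N\le t'\le t$. Then*
$$\big|(H_\alpha x)_t-\operatorname{Re}\big(H_\alpha(e^{-\mathrm i\omega})e^{\mathrm i\omega t}\big)\big|\le2\exp(-T^{1/5}).$$
3. *For every $g\in\mathbb C$, the sum of $(\operatorname{Re}(ge^{\mathrm i\omega t}))^2$ over any $N$ consecutive integers $t$ is at least $N|g|^2/4$.*

*Proof.* Part 1 follows by substituting $e^{-\mathrm i\omega}=(1-\mathrm i\xi)/(1+\mathrm i\xi)$.

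In part 2, only lags greater than $N$ contribute to the difference. It is therefore at most $2\alpha^N\le2e^{-sN}\le2\exp(-T^{1/5})$.

In part 3, the sum equals
$$\frac{N|g|^2}2+\frac12\operatorname{Re}\Big(g^2\sum_te^{2\mathrm i\omega t}\Big)\ge\frac{|g|^2}2\Big(N-\frac1{\sin\omega}\Big).$$
Since $\sin\omega=2\xi/(1+\xi^2)\ge T^{-1/10}$, this is at least $N|g|^2/4$ for large $T$. ∎
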